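# On-Policy TD Learning with Adam Can Diverge for Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Brandfonbrener and Bruna (2020) proved that on-policy temporal difference (TD) learning cannot send the values of a ReLU network to infinity, in any environment. Their theorem concerns plain gradient updates, while value networks are usually trained with Adam or RMSProp. We show that the guarantee fails for these optimizers. For any momentum parameters with $\beta_1^2<\beta_2$, we construct a finite ergodic Markov reward process on which the value estimate of a one-hidden-layer ReLU network grows quadratically in time, forever. The network starts from the usual Gaussian initialization, and the probability of divergence tends to one exponentially in its width. The result holds for every small, non-summable step-size schedule, with exact expected updates or with a large fixed batch size. It also covers sign descent. The expected dynamics are stable again if the approximator is linear, if the environment is reversible, or if the output layer is normalized as a single block.

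## 1 Introduction

Divergence of value estimates is usually attributed to the combination of bootstrapping, function approximation and off-policy data (Baird, 1995; Sutton and Barto, 2018). With on-policy data, linear TD converges. Tsitsiklis and Van Roy (1997) gave a nonlinear on-policy counterexample, but its approximator is a hand-made spiral. Brandfonbrener and Bruna (2020) then showed that ReLU networks cannot behave like this spiral. Because these networks are homogeneous, their parameter norm decreases whenever their values are large.

That argument pairs the TD update with the parameters in the Euclidean inner product, so it depends on the optimizer. Standard on-policy agents rescale each coordinate of the update using RMSProp or Adam (Mnih et al., 2016; Schulman et al., 2017). We ask whether homogeneity still protects them, and find that it does not. Our contributions are the following.

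1. We prove that on-policy TD(0) with unmodified Adam, RMSProp or sign descent can drive the values of a ReLU network to infinity. One environment works for all large widths and all small step sizes, with high probability over a standard initialization.
2. We locate the cause. The divergence needs neither sampling noise nor large steps. It needs coordinatewise normalization, learned features and an irreversible environment together.
3. We extend the example to multi-step returns and to networks with biases.

## 2 Setup

### 2.1 The adaptive dynamics

Consider a finite Markov reward process (MRP) with an irreducible, aperiodic transition matrix $P$, stationary distribution $\mu$, rewards $R(s)$, discount $\gamma<1$ and true value function $V^*$. Let $A=D_\mu(I-\gamma P)$, where $D_\mu=\operatorname{diag}(\mu)$. This matrix satisfies $V^\top AV\ge(1-\gamma)\|V\|_\mu^2$. The expected TD(0) direction is
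$$
g(\theta)=\mathbb E\big[\nabla V_\theta(s)\,(R(s)+\gamma V_\theta(s')-V_\theta(s))\big]=-\nabla V(\theta)^\top A\,(V(\theta)-V^*). \tag{1}
$$

At step $k$ the optimizer receives a vector $g_k$. With *expected updates*, $g_k=g(\theta_k)$. With *batch size* $B$, the expectation is replaced by an average over $B$ fresh transitions. These may be independent stationary samples or the next $B$ transitions of one trajectory.

Adam (Kingma and Ba, 2015) acts on each coordinate by
$$
\theta_{k+1}=\theta_k+\alpha_kU_k,\qquad
U_k=\frac{\sum_{j\le k}\pi^{1}_{kj}\,g_{k-j}}{\big(\sum_{j\le k}\pi^{2}_{kj}\,g_{k-j}^2\big)^{1/2}+\varepsilon},\qquad
\pi^{i}_{kj}=\frac{(1-\beta_i)\beta_i^{\,j}}{1-\beta_i^{\,k+1}}, \tag{2}
$$
with $0/0=0$. We assume $\beta_1^2<\beta_2<1$ or $\beta_1=\beta_2=0$. This includes the defaults $(0.9,0.999)$, RMSProp ($\beta_1=0$; Tieleman and Hinton, 2012) and sign descent. Theorem 1 also holds if the bias corrections $1-\beta_i^{k+1}$ are dropped.

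The step sizes are deterministic, with $\sum_k\alpha_k=\infty$. We write $\alpha=\sup_k\alpha_k$ and $t_k=\sum_{j<k}\alpha_j$. The small-step counterpart of (2) with expected updates is the coordinatewise flow
$$
\dot\theta=\frac{g(\theta)}{|g(\theta)|+\varepsilon}. \tag{3}
$$
A solution is an absolutely continuous curve satisfying (3) almost everywhere.

Each state has a feature vector $x_s\in\mathbb R^d$. Our approximator is
$$
V_\theta(s)=\frac1m\sum_{i=1}^m a_i\,\sigma(w_i\cdot x_s),\qquad \sigma(u)=\max(u,0),\quad \sigma'(0)=0, \tag{4}
$$
and both layers are trained.

### 2.2 Stability for plain updates

The plain flow $\dot\theta=g(\theta)$ converges for linear approximators (Tsitsiklis and Van Roy, 1997). In a reversible environment it is a gradient flow (Ollivier, 2018). For homogeneous approximators such as (4), Brandfonbrener and Bruna (2020, Theorem 1) proved that in every environment and from every initialization
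$$
\liminf_{t\to\infty}\|V(\theta)\|_\mu\le\frac{\|R\|_\mu}{1-\gamma}. \tag{5}
$$

## 3 TD with Adam and ReLU networks

Our main result is that no bound of the form (5) holds for adaptive updates.

**Theorem 1.** *Fix $\beta_1,\beta_2$. There are a finite, irreducible, aperiodic MRP with features $x_s\in\mathbb R^d$, a state $s_0$, and constants $c_0,C_0,\bar\alpha,B_0>0$ with the following property. Take any width $m$, any $\varepsilon\in[0,1/m]$ and any step sizes with $\alpha\le\bar\alpha$. Initialize (4) with independent $w_i\sim N(0,2I/d)$ and $a_i\sim N(0,1/m)$, and train it by (2). Then*
$$
V_{\theta_k}(s_0)\ \ge\ t_k^2/4\qquad\text{for all }k\text{ with }t_k\ge C_0 \tag{6}
$$
*with probability at least*

- *$1-C_0e^{-c_0m}$ for expected updates;*
- *$1-C_0e^{-c_0m}-C_0e^{-c_0/\alpha}$ for any fixed batch size $B\ge B_0$.*

*With probability at least $1-C_0e^{-c_0m}$, every solution of (3) obeys the same lower bound.*

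**Remark 1.** Removing the factor $1/m$ from (4) and multiplying the rewards by $m$ multiplies every $g_k$ by $m^2$. The theorem therefore also holds in the standard parametrization, with rewards proportional to the width and any $\varepsilon\le m$.

**Remark 2.** The features can be chosen pairwise non-parallel. Every function on the states, including $V^*$, is then representable once $m$ is at least the number of states (Appendix C).

The proof is in Appendix A. Its starting point is the identity behind (5). Since the network is linear in its output weights,
$$
\sum_i a_i\,g_{a_i}=-V^\top A(V-V^*), \tag{7}
$$
and the right side is negative when $V$ is large. Under the plain flow, (7) is the derivative of $\frac12\|a\|_2^2$. Under sign updates, the corresponding identity is
$$
\frac{d}{dt}\|a\|_1=\sum_i\operatorname{sign}(a_i\,g_{a_i}).
$$
This counts the terms of (7) and ignores their sizes. A small group of neurons can make (7) negative while all the others grow. If the neurons take turns in that group, every one of them grows on average.

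The difficulty is to make this happen forever in a stationary environment. The network has to form the groups itself from a random start, and it has to generate the schedule on which they take turns.

## 4 The interaction between optimizer, approximator and environment

By (5), the example depends on the optimizer. The next proposition, proved in Appendix B, shows that it also depends on the approximator and the environment.

**Proposition 1.** *Let $\varepsilon>0$ and use expected updates, in any finite, irreducible, aperiodic MRP.*

1. *If $V=\Phi\theta$ with $\Phi$ of full column rank and $\alpha$ is small, then (2) satisfies $\limsup_k\|\theta_k-\theta^*\|=O(\sqrt\alpha)$ from every initialization. Here $\theta^*$ is the linear TD fixed point.*
2. *If the chain is reversible, then $\|V-V^*\|_A$ is nonincreasing along (3) for the network (4).*
3. *If the hidden weights of (4) follow (3) and the output weights follow $\dot a=g_a/(\|g_a\|_2+\varepsilon)$, then (5) holds.*

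The first part shows that the divergence disappears if the tangent features are frozen. The third gives a simple remedy, which is to use one normalizer for the whole output layer.

## 5 The divergent example

### 5.1 Building forces from loops

For the network (4), the update of neuron $i$ is a positive multiple of $(g_{w_i},g_{a_i})=(a_iF_i,\ w_i\cdot F_i)$ for a single vector $F_i\in\mathbb R^d$. We call $F_i$ the *force* on the neuron.

Fix a small $\zeta>0$. The *loop* $C(\xi;f,f')$ is the curve
$$
x(\varphi)=\xi+\zeta^2(f\cos\varphi+f'\sin\varphi),\qquad \varphi\in[0,2\pi].
$$
Suppose the chain travels around this curve in small steps, with no reward and with $\gamma$ close to one. In the limit it exerts the force
$$
F_i^C=\frac{\rho_C}{\pi\zeta^4}\oint_C \mathbf 1[w_i\cdot x>0]\;x\,dV(x). \tag{8}
$$
The *weight* $\rho_C>0$ is set by the stationary probability of the loop. If $V(x)=v\cdot x$ on the loop and neuron $i$ is active on all of it, direct integration gives
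$$
F_i^C=\rho_C\big((v\cdot f')\,f-(v\cdot f)\,f'\big). \tag{9}
$$

### 5.2 The environment

We use small constants $\eta\gg\zeta\gg\kappa$ and large constants $K=2^\ell$ and $Q\ll M$, all fixed in Appendix A.1.

Write a hidden weight vector as $w=(z,b,y)$, with $z\in\mathbb R^2$, $b\in\mathbb R$ and $y\in\mathbb R^{\ell+K}$. We call $z$ the *clock* and the entries of $y$ the *labels*. There is a label $y_j$ for each $1\le j\le\ell$ and a label $y_c$ for each $c\in\{\pm1\}^\ell$. The coordinate vectors are $e_{z_1},e_{z_2},e_b,e_j,e_c$.

The *type* of a neuron is the initial sign pattern $c\in\{\pm1\}^\ell$ of $(y_1,\dots,y_\ell)$. For a neuron of type $c$, each label $l$ has a *target sign* $\varsigma_l$. We set $\varsigma_j=c_j$, $\varsigma_c=1$, and $\varsigma_{c'}=-1$ for $c'\ne c$.

**Rewarded states.** There are $2\ell$ states with the same positive reward. Their features are
$$
x_{j,\pm}=\pm Me_j+\tfrac1\ell\,(e_{z_1}+e_{z_2}+Qe_b)+Q\sum_{c'}\big(\pm c'_j-1+\tfrac1\ell\big)e_{c'} .
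$$
Among these, a neuron of type $c$ will be active exactly at the states $x_{j,c_j}$. They exert the force
$$
F^0_c=\sum_jx_{j,c_j}=e_{z_1}+e_{z_2}+Qe_b+M\sum_jc_je_j+Q\sum_{c'}(c\cdot c'-\ell+1)\,e_{c'} . \tag{10}
$$
This force pushes every label toward its target sign with strength at least $Q$.

**Sectors.** Cut the first quadrant of the $z$-plane along the rays
$$
z_2/(z_1+z_2)=\zeta+(1-2\zeta)\,l/K,\qquad l=0,\dots,K,
$$
and assign the $K$ sectors between these rays to the $K$ types. Copy this arrangement to the other quadrants by quarter turns. Four thin *axis sectors* remain, one around each half-axis. Each sector $S$ gets two vectors.

- If $S$ has type $c$, then $e_S\in\{\pm1\}^2$ is the sign vector of its quadrant and $h_S=e_b-\eta^2e_c$.
- If $S$ is an axis sector, then $e_S$ is the unit vector along its half-axis and $h_S=-e_b$.

Thus $e_{-S}=-e_S$ and $h_{-S}=h_S$. For each pair $\pm S$, choose unit normals $\xi_S,\xi'_S$ in the $z$-plane to the boundary rays of $S$ so that, away from the boundaries,
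$$
\mathbf 1[\xi_S\cdot z>0]-\mathbf 1[\xi_S'\cdot z>0]=\mathbf 1_S(z)-\mathbf 1_{-S}(z). \tag{11}
$$

**Loops.** The remaining states lie on the following loops.

| Name | Curves | Weight |
|---|---|---|
| rotation loop | $C(e_b;\,e_{z_2},\,e_{z_1})$ | $1$ |
| sector loops | $C(\xi_S;\,\kappa h_S,\,e_S)$ and $C(\xi'_S;\,\kappa h_S,\,-e_S)$, for each pair $\pm S$ | $\kappa$ |
| label loops | $C(e_l;\,e_l,\,e_b)$ and $C(-e_l;\,-e_l,\,e_b)$, for each label $l$ | $\eta\kappa^3$ |

The dynamics unfold as follows. The rewards sort the neurons by type and align their clocks. The rotation loop then moves the common clock around a diamond. While the clock is in a sector of type $c$, the coordinate $b$ and all labels grow, and so do the output weights of every type except $c$. In the axis sectors, $b$ delays the turn at each corner of the diamond. This delay enlarges the diamond in proportion to the other weights, so the cycle repeats at ever larger scales.

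### 5.3 Extension to multi-step returns and biases

Theorem 1 remains true for $q$-step returns, for any fixed $q$. It also remains true if (4) has trainable hidden and output biases initialized at zero. Appendix C gives the changes to the proof.

## 6 Related work

### 6.1 Connections to work on nonlinear TD

The closest work is Brandfonbrener and Bruna (2020). Their divergent examples, like that of Tsitsiklis and Van Roy (1997), design the approximator to fit the environment. Here the architecture, initialization and optimizer are standard, and only the environment and its features are designed.

Convergence results for neural TD mostly keep the network near its initialization (Cai et al., 2019; Cayci et al., 2023; Tian et al., 2023). Mean-field results give best-iterate guarantees, properties of equilibria, or convergence under regularization and noise (Zhang et al., 2020; Agazzi and Lu, 2022; Settai et al., 2026). None of these analyzes coordinatewise normalization.

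### 6.2 Connections to work on adaptive optimizers

Guarantees for adaptive TD are available for AdaGrad- and AMSGrad-type variants, with linear or nearly linear models (Sun et al., 2021; Xiong et al., 2021; Sun et al., 2022). Reddi et al. (2018) and Wang and Klabjan (2022) showed that Adam can fail on convex problems when gradients vary from sample to sample. Our example persists with exact updates and in the flow (3).

The view of Adam as sign descent is well known (Balles and Hennig, 2018; Ma et al., 2020). The first phase of our construction is a sign-descent version of the early alignment of neurons described by Maennel et al. (2018).

### 6.3 Work on value divergence in practice

Hussing et al. (2024) report off-policy value divergence with Adam and RMSProp that largely disappears under SGD with momentum. Yue et al. (2023) derive linear parameter growth and polynomial value growth for Adam in offline Q-learning, which are the rates in Theorem 1. They assume that the tangent kernel settles in direction and that the resulting linear iteration is unstable. Qiao et al. (2026) give a related criterion with frozen Jacobians and a frozen preconditioner.

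On-policy and in continuous time, such a frozen linearization has no unstable eigenvalue, because $A+A^\top$ is positive definite. The divergence proved here is therefore invisible to these criteria.

## 7 Discussion

We have shown that the on-policy stability of ReLU networks depends on Euclidean updates. With coordinatewise normalization, a wide network can diverge from almost all of its random initializations, even when it can represent the true value function and receives exact updates.

The example is a worst case. Its discount is extremely close to one, its state space, rewards and batch threshold are very large, and it depends on $\beta_1,\beta_2$ through a bound on the update size. It does not show that divergence is common on benchmarks. We have not treated deeper networks, small batches, or decoupled weight decay, which confines the parameters to a box. The most interesting remaining question is whether the same divergence can occur at a prescribed discount such as $0.99$.

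## A Proof of Theorem 1

We first record the only two properties of the optimizer that the proof uses.

**Lemma 1.** *Consider one coordinate of (2).*

1. *There is $L=L(\beta_1,\beta_2)\ge1$ with $|U_k|\le L$ for all $k$.*
2. *For $D\ge1$ and $0<\vartheta<1/10$ there is $N$ with the following property. Suppose that $k\ge N$, $G\neq0$ and $\varepsilon\le\vartheta|G|$. Suppose also that $|g_j|\le D|G|$ for all $j\le k$, and that $|g_j-G|\le\vartheta|G|$ for $k-N\le j\le k$. Then $|U_k-\operatorname{sign}G|\le5\vartheta$.*

*Proof.* If $\beta_2=0$, take $L=1$. Otherwise $\pi^1_{kj}\le\beta_1^j$ and $\pi^2_{kj}\ge(1-\beta_2)\beta_2^j$, so Cauchy–Schwarz gives part 1 with $L^{-2}=(1-\beta_2)(1-\beta_1^2/\beta_2)$.

For part 2, the total weight of the lags $j\le N$ tends to one as $N\to\infty$, uniformly in $k\ge N$. For large $N$, the numerator is therefore within $2\vartheta|G|$ of $G$, and the square root is within $2\vartheta|G|$ of $|G|$. ∎

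### A.1 Constants, chain and initialization

Choose $K=2^\ell\ge8(L+1)$, so that $d=3+\ell+K$. Then choose $\eta$, $\zeta$ and $\kappa$ in this order, each sufficiently small given the previous choices. Put
$$
\Lambda=\kappa^{-10},\qquad Q=\kappa^{-30},\qquad \delta=\kappa^{30}.
$$
Constants in $O(\cdot)$ depend only on $L,K,\eta$. Constants $C_\zeta$ may also depend on $\zeta$.

Choose $W\ge1$ and $\lambda\in(0,1/2)$ so that, with probability at least $1-\delta^2/4$, all entries of a $N(0,2I/d)$ vector have magnitude in $[\lambda W,W]$. Put $M=Q^2/\lambda$. Constants $C_*$ may depend on everything chosen so far.

**The chain.** Place $n$ states on each loop, equally spaced in $\varphi$. Give each state of loop $C$ the mass $\rho_C/(\pi\zeta^4)$, and give each rewarded state mass one. Let $Z\le C_*n$ be the total mass, and let $\mu$ be the normalized mass.

Let $P_0$ advance one state along each loop and fix the rewarded states. Set
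$$
\gamma=1-n^{-2},\qquad P=\gamma P_0+(1-\gamma)\mathbf 1\mu^\top .
$$
Then $P$ has positive entries and stationary distribution $\mu$. The reward is $\omega^2$ at the rewarded states and zero elsewhere. The numbers $n$ and $\omega$ are chosen in Lemma 2.

**Units.** Divide the parameters and step sizes by $\omega$, the rewards by $\omega^2$, and $\varepsilon$ by $\omega^3$. By homogeneity this preserves (2) and (3). We work in these units from now on, so the nonzero rewards equal one. Put
$$
\nu=W/\omega,\qquad T=\nu+t,\qquad \Gamma=T(1+T^2),
$$
and take $\omega$ large enough that $\nu\le\delta^2$. The rescaled steps are at most $\bar\alpha\nu$. Let $\theta(t)$ interpolate the iterates linearly. Every coordinate of $\theta(t)$ is $L$-Lipschitz.

**Initialization.** Call neuron $i$ *good* if at time zero
$$
\|w_i\|_\infty\le\nu,\qquad \min_{j\le\ell}|y_{ij}|\ge\lambda\nu,\qquad |a_i|\le\frac{\lambda\nu}{100L}.
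$$
By symmetry, Hoeffding's inequality and chi-squared concentration, the following hold with probability at least $1-C_0e^{-c_0m}$:

- At most $\delta^2m$ neurons are not good.
- Each type has at least $m/(2K)$ good neurons.
- $\frac1m\sum_i(a_i^2+\|w_i\|^2)\le4\nu^2$ at time zero.

We assume this event. All parameters of a good neuron are then at most $LT$ in magnitude, and
$$
\frac1m\sum_i|a_i|\|w_i\|=O(T^2),\qquad \frac1m\sum_{i\text{ not good}}|a_i|\|w_i\|=O\big(\delta^2(1+T^2)\big). \tag{12}
$$

From now on, sums run over good neurons only. Define
$$
\bar a=\frac1m\sum_ia_i,\qquad \bar w=(\bar z,\bar b,\bar y)=\frac1{m\bar a}\sum_ia_iw_i,\qquad \varrho(t)=1+\kappa t .
$$

We prove that the following hold for all good neurons $i,i'$. The first is claimed for $t\ge0$ and the others for $t\ge\delta$.

- **(H0)** $\varsigma_jy_{ij}\ge\lambda T/2$ for $1\le j\le\ell$.
- **(H1)** $a_i\ge t/2$, $\ |b_i-t|\le\sqrt\zeta\,t$, and $|\varsigma_ly_{il}-t|\le\sqrt\zeta\,t$ for every label $l$.
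- **(H2)** $\|z_i-z_{i'}\|_1\le\kappa^{1/4}+\kappa^{10}t$.
- **(H3)** $\|\bar z\|_1\le8\varrho$.

The argument is by continuity. We assume these inequalities up to some time and show that they are strict up to that time. Every estimate below uses only the past, so it also applies to an unfinished part of a cycle. On $[0,\delta]$ we use only (H0), and we obtain (H1)–(H3) strictly at time $\delta$.

### A.2 Reduction to the ideal forces

For a good neuron of type $c$, define the *ideal force* $F_i=F_c^0+\sum_CF_i^C$ by (8) and (10), keeping only the good neurons in $V$. The *ideal gradient* is $a_iF_i$ for $w_i$ and $w_i\cdot F_i$ for $a_i$. By (12),
$$
\Big\|\sum_CF_i^C\Big\|\le C_\zeta T^2 . \tag{13}
$$

We have $w_i\cdot x_{j,\pm}=\pm My_{ij}+O(QT)$, and (H0) gives $M|y_{ij}|\ge Q^2T/2$. So among the rewarded states, the neuron is active exactly at the $x_{j,c_j}$, and
$$
w_i\cdot F_c^0\ge QT. \tag{14}
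$$

We say that a coordinate of a good neuron is *controlled* at time $t$ if its ideal gradient has magnitude at least $\sqrt\delta\,\Gamma$.

**Lemma 2.** *The constants $n,\omega,\bar\alpha,B_0$ can be chosen independently of $m$ so that the following holds, with the probabilities stated in Theorem 1. There is a set $E$ of times with $|E\cap[0,t]|\le\lambda\delta T$ for all $t$. Outside $E$, and as long as (H0) and (H1) hold, each controlled coordinate has velocity within $O(\sqrt\delta)$ of the sign of its ideal gradient.*

*Proof.* Multiply all gradients and $\varepsilon$ by $mZ$. This does not change the updates.

*Discretization.* The expected gradient of neuron $i$ is now $(a_i\hat F_i,\ w_i\cdot\hat F_i)$, where
$$
\hat F_i=\sum_sZ\mu(s)\,\mathbf 1[w_i\cdot x_s>0]\;x_s\,\big(R+\gamma PV-V\big)(s).
$$
The reward term equals $F_c^0$. Replacing $\gamma P$ by $P_0$ changes the sum by at most $C_*T^2/n$.

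What remains is a Riemann–Stieltjes sum for (8) on each loop. The active set of a neuron on a loop is an arc, and $|dV/d\varphi|=O(T^2)$. So this sum also has error at most $C_*T^2/n$.

By (12), discarding the neurons that are not good costs at most $C_\zeta\delta^2(1+T^2)$. For large $n$, the expected and ideal gradients therefore differ by $O(\delta\Gamma)$. Fix such an $n$. Then take $\omega^2\ge Z/\delta$, so that the rescaled $\varepsilon$ is at most $Z/\omega^3\le\delta\Gamma$. This already proves the lemma for the flow (3), with $E$ empty.

*Slow variation.* We claim that if all parameters change by at most $\iota T$, with $\iota$ small, then the ideal gradient changes by at most $(C_*\sqrt\iota+O(\delta))\Gamma$. For $t\le2\delta$ this follows from (13).

Let $t>2\delta$. On any loop, the preactivation $p_j(\varphi)=w_j\cdot x(\varphi)$ of neuron $j$ is a trigonometric polynomial of degree one. It changes by $O(\iota T)$ in $C^1$. It has at most two monotone arcs, so $\int|p_j'|$ over the set $\{|p_j|\le O(\iota T)\}$ is $O(\iota T)$. Hence $dV/d\varphi$ changes by $O(\iota T^2)$ in $L^1$.

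By (H1), $p_i$ has a coefficient of size at least $T/C_*$ on every loop. Its active arc therefore changes by a set of measure at most $C_*\sqrt\iota$. Inserting these two bounds in (8) proves the claim.

*Sampling.* The MRP is now fixed. By (12), every sampled gradient entry of a good neuron is at most $D_0\Gamma$, with $D_0$ independent of $m$. Call a batch *atypical* if its empirical transition frequencies differ from $\mu(s)P(s'|s)$ by more than $\delta/D_0$ in $\ell_1$. Any other batch gives an error of at most $\delta\Gamma$ in all these entries at once. Conditionally on the past, a batch is atypical with probability at most $p_B$, where $p_B\to0$ by the law of large numbers for a finite ergodic chain.

Take $N$ from Lemma 1, with $D=D_0/\sqrt\delta$ and $\vartheta=O(\sqrt\delta)$. Let $E$ consist of the first $N$ steps and of all steps $k$ for which one of the batches $k-N,\dots,k$ is atypical. In $N+1$ steps, each parameter moves by at most $(N+1)L\bar\alpha T$. For small $\bar\alpha$, Lemma 1 therefore applies outside $E$, with $G$ equal to the ideal gradient.

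*The size of $E$.* Let $X_k$ indicate that batch $k$ is atypical, with $X_k=0$ for $k<0$. For each lag $j\le N$, the process
$$
\exp\Big(\sum_{k\le k'}\frac{\alpha_k}{\alpha}\,(X_{k-j}-2p_B)\Big),\qquad k'=0,1,\dots,
$$
is a supermartingale, since $e^x-1\le2x$ on $[0,1]$. By Ville's maximal inequality, with probability at least $1-(N+1)e^{-x}$ we have, for all $t$,
$$
|E\cap[0,t]|\le N\alpha+(N+1)\big(2p_B(t+\alpha)+\alpha x\big).
$$
Take $x=\lambda\delta\nu/(4(N+1)\alpha)$, then $B_0$ large and $\bar\alpha$ small. The right side is at most $\lambda\delta T$. In the original units, $x$ is a constant multiple of $1/\alpha$. With expected updates no batch is atypical. ∎

In particular, suppose a coordinate is controlled with a fixed sign on a set $I\subset[0,t]$. Then its displacement over $I$ is $\pm|I|+O(\sqrt\delta\,T)$.

### A.3 The rewards sort the neurons

Let $t\le\Lambda$. By (13), the loop forces are at most $C_\zeta\kappa^{-20}$, which is negligible compared with $Q$. Also $\sqrt\delta\,\Gamma\le QT/16$.

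By (14), $a_i$ is controlled with positive sign on this whole interval. Its velocity outside $E$ is at least $1/2$. Put $t_a=\lambda\nu/(10L)$. For $t\ge t_a$ we have $T\le11Lt/\lambda$, and so
$$
a_i\ge -t_a/10+t/2-(L+1)\lambda\delta T\ge t/4 .
$$

From time $t_a$ on, the ideal gradient of $\varsigma_jy_{ij}$ is at least $tM/8\ge QT/16$, for each $j\le\ell$. Before $t_a$ this coordinate has speed at most $L$. Hence
$$
\varsigma_jy_{ij}\ge\lambda\nu-(L+\tfrac12)t_a+t/2-(L+1)\lambda\delta T\ge0.8\,\lambda T ,
$$
so (H0) is strict.

For $t\ge\nu$ we have $a_i\ge T/8$. By (10), $b_i$ is then controlled with positive sign, and every label is controlled with its target sign. Since $\nu\le\delta^2$, we obtain
$$
a_i,\ \ b_i,\ \ \varsigma_ly_{il},\ \ \bar a\ =\ t\,\big(1+O(\sqrt\delta)\big)\qquad(\delta\le t\le\Lambda). \tag{15}
$$
So (H1) is strict up to time $\Lambda$. At time $\delta$ we have $z_i=O(\delta)$, so (H2) and (H3) also start out strict.

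### A.4 The forces of the loops

Let $t\ge\delta$ and $J(z_1,z_2)=(-z_2,z_1)$. By (H1), every good neuron is active on the whole rotation loop. By (9), this loop exerts the force $\bar aJ\bar z$ on the clock and no other force.

A good neuron is active on the whole label loop centred at $\varsigma_le_l$ and inactive on the opposite one. The pair of loops for label $l$ therefore exerts the force
$$
\eta\kappa^3\varsigma_l\big((v\cdot e_b)\,e_l-(v\cdot e_l)\,e_b\big),\qquad v=\frac1m\sum_{i'}a_{i'}w_{i'}, \tag{16}
$$
where $i'$ ranges over the good neurons with the same target sign for $l$.

On a sector loop, (H1)–(H3) give $|dV/d\varphi|=O(\zeta^2\bar a\varrho)$. Together, the sector loops exert a force of size at most $C_\zeta\kappa\bar a\varrho$. The total force on the clock is thus
$$
F_{i,z}=\bar a\,(Ju+\chi_i),\qquad u:=\bar z+\frac{(1,-1)}{\bar a},\qquad \|\chi_i\|_\infty\le\sqrt\kappa\,\varrho . \tag{17}
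$$

Call a time *clear* if $\|\bar z\|_1\ge\varrho/4$ and $\bar z$ makes an angle of at least $\zeta/2$ with every boundary ray. At a clear time, (H2) shows that $\xi\cdot z_i$ has the sign of $\xi\cdot\bar z$ and magnitude at least $\zeta\varrho/20$, for every centre $\xi$ of a sector loop. Along such a loop the preactivation varies by only $O(\zeta^2\varrho)$.

So on each sector loop, the good neurons are either all fully active or all inactive. By (9) and (11), if $\bar z\in S$ at a clear time, the sector loops exert exactly the force
$$
\kappa^2\bar a\,\big((e_S\cdot\bar z)\,h_S-(h_S\cdot\bar w)\,e_S\big). \tag{18}
$$
This force is the same for all good neurons.

### A.5 The clock

For $t\ge1/2$ we have $a_i\bar a\ge t^2/6$ and $\Gamma=O(t^3)$. A clock coordinate is therefore controlled once the corresponding entry of $Ju+\chi_i$ exceeds a constant times $\sqrt\delta\,t$. In particular, for all good neurons,
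$$
\begin{aligned}
&z_{i1}\text{ is controlled with sign }-\operatorname{sign}u_2&&\text{if }|u_2|\ge2\sqrt\kappa\,\varrho,\\
&z_{i2}\text{ is controlled with sign }\operatorname{sign}u_1&&\text{if }|u_1|\ge2\sqrt\kappa\,\varrho .
\end{aligned} \tag{19}
$$

Let $\bar U=\frac1{m\bar a}\sum_ia_i\dot z_i$. Since $\sum_ia_i(z_i-\bar z)=0$,
$$
\dot{\bar z}=\bar U+\frac1{m\bar a}\sum_i\Big(\dot a_i-\frac{a_i}t\Big)(z_i-\bar z).
$$
On $[1/2,\Lambda]$, Section A.3 shows that the last term is $O(\sqrt\delta)$ outside $E$ and $O(1)$ on $E$. On this interval we also have $1/\bar a=1/t+O(\sqrt\delta)$. After time $\Lambda$, the last term is $O(\kappa^{10})$ by (H2), and $1/\bar a$ and $1/t$ both have derivative $O(\kappa^{20})$. Hence, for $1/2\le t'\le t$,
$$
u(t)-u(t')=\int_{t'}^t\bar U+\Big(\frac1t-\frac1{t'}\Big)(1,-1)+O\big(\kappa^{10}(t-t')+\sqrt\delta\,t\big). \tag{20}
$$

**The first turn.** On $[\delta,1/2]$, both entries of $F_{i,z}=(1,1)+\bar aJ\bar z+O(\sqrt\kappa)$ exceed $1/2$ as long as $\|\bar z\|_\infty\le0.6$. Thus $z_i=(t,t)+O(\sqrt\delta)$ on this interval.

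By (19), this motion continues until $u_2=t-1/t+O(\sqrt\delta)$ comes within $2\sqrt\kappa\varrho$ of zero. The coordinate $z_2$ stays controlled, so $u_2$ crosses that band in time $O(\sqrt\kappa)$, near $t=1$. Afterwards
$$
\bar z=(2-t,\ t)+O(\sqrt\kappa),\qquad u=(2-t+1/t,\ t-1/t)+O(\sqrt\kappa),
$$
until $u_1$ first vanishes. This happens at a time $\tau_1=1+\sqrt2+O(\sqrt\kappa)$, and $u(\tau_1)=(0,\,2+O(\sqrt\kappa))$. Note that $2/\tau_1<0.83$ and $1/\tau_1^2<0.18$.

**The induction.** Let $\tau_{j+1}$ be the first time after $\tau_j$ at which $u$ meets the other coordinate axis. Put
$$
r_j=\|u(\tau_j)\|_1,\qquad S_j=1+\kappa^2\sum_{l<j}\tau_l .
$$
We show by induction that
$$
S_j\le r_j\le3S_j,\qquad \kappa\tau_j/2\le S_j\le1+2\kappa\tau_j . \tag{21}
$$
This holds for $j=1$. Since $S_j\ge1$, it implies $\varrho(\tau_j)/3\le r_j\le6\varrho(\tau_j)$.

**One edge.** Rotate coordinates by quarter turns so that $u(\tau_j)=(r_j,0)$. This preserves (19) and the sectors. In (20) it changes only the signs in $(1,-1)$, and that term has speed less than $0.18$ in each coordinate.

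By (19) and (20), $u_2$ exceeds $2\sqrt\kappa\varrho$ after a time $O(\sqrt\kappa\varrho)$. During this time $u_1$ changes by $O(\sqrt\kappa\varrho)$. Both coordinates are then controlled, with signs $(-,+)$, until $u_1$ falls to $2\sqrt\kappa\varrho$. By that time $u_2\ge r_j/2$. So $z_1$ stays controlled, and $u_1$ reaches zero after a further time $O(\sqrt\kappa\varrho)$.

It follows that
$$
0.8\,S_j\le\tau_{j+1}-\tau_j\le4S_j . \tag{22}
$$
In particular, $\varrho$ changes by a factor $1+O(\kappa)$ along the edge. For $t\in[\tau_j,\tau_{j+1}]$ we also obtain
$$
\big|\,\|u(t)\|_1-r_j\big|\le2\Big(\frac1{\tau_j}-\frac1t\Big)+O(\sqrt\kappa\,\varrho). \tag{23}
$$

**One corner.** Call $j$ *late* if $\tau_j\ge\kappa^{-1/8}$, and *early* otherwise. Let $j$ be late, and consider the window of length $O(\sqrt\kappa\varrho)$ around $\tau_j$ in which (19) does not control $z_1$.

In this window $\|\bar z\|_1\ge\varrho/4$, and $\bar z$ is within angle $O(\kappa^{1/8})$ of the positive first axis. These times are clear. By (18), every good neuron has exactly the same force on $z_1$:
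$$
F_{i,z_1}=\bar a\,\psi(t),\qquad \psi(t)=\kappa^2\bar b(t)-u_2(t).
$$
The coordinate $z_2$ is controlled throughout the window, and $\bar b$ is $O(1)$-Lipschitz. So (20) and (H1) give
$$
\psi(t)-\psi(t')=-(t-t')\big(1+O(\kappa^{1/4})\big)+O(\sqrt\delta\,\tau_j),\qquad \psi(\tau_j)=\kappa^2\tau_j\big(1+O(\sqrt\zeta)\big).
$$

Hence all good neurons keep increasing $z_1$ for a time $\kappa^2\tau_j(1+O(\sqrt\zeta))$ after $\tau_j$, and then all decrease it. They are uncontrolled only on an interval of length $O(\sqrt\delta\,\tau_j)$.

The same argument at the next corner shows that $z_2$ is controlled with positive sign on all of $[\tau_j,\tau_{j+1}]$. Adding the two coordinates of (20), we find for late $j$ that
$$
\big|r_{j+1}-r_j-2\kappa^2\tau_j\big|\le2\Big(\frac1{\tau_j}-\frac1{\tau_{j+1}}\Big)+O(\sqrt\zeta\,\kappa^2\tau_j). \tag{24}
$$

**Closing the induction.** By (22) there are $O(\kappa^{-1/8})$ early edges. Their $O(\cdot)$ errors in (23) add up to $O(\kappa^{3/8})$, and they contribute $O(\kappa^{7/4})$ to $S_{j+1}$. The telescoping terms in (23) and (24) add up to less than $0.83$. Therefore
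$$
|r_{j+1}-2S_{j+1}|\le0.83+O(\kappa^{3/8})+O(\sqrt\zeta)\,S_{j+1}\le S_{j+1},
$$
which is the first half of (21).

For the second half, $S_{j+1}=S_j+\kappa^2\tau_j$ and (22) give
$$
\begin{aligned}
2S_{j+1}-\kappa\tau_{j+1}&\ge(1-2\kappa)\,(2S_j-\kappa\tau_j)\ge0,\\
1+2\kappa\tau_{j+1}-S_{j+1}&\ge(1-1.6\kappa)\,(1+2\kappa\tau_j-S_j)\ge0 .
\end{aligned}
$$
This proves (21).

The same telescoping sum, ended with (23), shows that along each edge $\|u\|_1$ lies within $O(\sqrt\kappa\varrho)$ of $[S_j,3S_j]$. Since $\|u-\bar z\|_1=2/\bar a$, we conclude that
$$
\|\bar z\|_1\le7\varrho\quad(t\ge\delta),\qquad \|\bar z\|_1\ge\varrho/4\quad(t\ge\Lambda). \tag{25}
$$
So (H3) is strict.

**The clocks stay together.** Outside $E$ and the uncontrolled intervals, the clock velocities of any two good neurons agree up to $O(\sqrt\delta)$. The uncontrolled intervals at the first turn and the early corners have total length $O(\kappa^{3/8})$.

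By (21) and (22), $\tau_{j+1}-\tau_j\ge0.4\,\kappa\tau_j$. The late uncontrolled intervals up to time $t$ therefore have total length $\sum_jO(\sqrt\delta\,\tau_j)=O(\sqrt\delta\,t/\kappa)$. Thus
$$
\|z_i-z_{i'}\|_1=O(\kappa^{3/8}+\kappa^{14}t),
$$
and (H2) is strict.

### A.6 Every good neuron grows

It remains to show that (H0) and (H1) are strict for $t\ge\Lambda$. In this range,
$$
\kappa t/4\le r:=\|\bar z\|_1\le9\kappa t,\qquad t/3\le\bar a\le2Lt,\qquad \|z_i-\bar z\|_1\le2\kappa^{10}t .
$$
Each type contributes at least $t/(4K)$ to $\bar a$.

Consider a clear time at which $\bar z$ lies in a sector $S$ of type $c$. Then $e_S\cdot\bar z=r$ and $h_S=e_b-\eta^2e_c$. The reward force (10) pushes $b$ and the labels in the desired directions, so we may drop it from lower bounds. From (16) and (18), for every good neuron and every label $l$,
$$
F_{i,b}\ge\kappa^3t^2\Big(\frac1{12}-8KL\eta\Big),\qquad
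\varsigma_lF_{i,l}\ge\eta\kappa^3t^2\Big(\frac1{8K}-18L\eta\Big).
$$
Both brackets are positive for small $\eta$. Since $\sqrt\delta=\kappa^{15}$, the coordinate $b_i$ and all labels are controlled with the desired signs.

Now suppose that neuron $i$ is not of type $c$. Its ideal output gradient $w_i\cdot F_i$ has four parts.

- The rewards contribute a positive amount, by (14).
- The rotation loop contributes $\bar a\,(z_i-\bar z)\cdot J\bar z=O(\kappa^{11}t^3)$.
- The label loops contribute $O(\sqrt\zeta\,\kappa^3t^3)$, because by (H1) the two terms of (16) cancel to leading order.
- The sector loops contribute $\kappa^2\bar a\,r\;h_S\cdot(w_i-\bar w)+O(\kappa^{12}t^3)$, by (18).

Type $c$ carries at least a fraction $1/(8KL)$ of $\bar a$. Up to errors $\sqrt\zeta\,t$, the label $y_c$ equals $t$ on that type and $-t$ on all others. Hence
$$
h_S\cdot(w_i-\bar w)=(b_i-\bar b)+\eta^2(\bar y_c-y_{ic})\ge\frac{\eta^2t}{4KL}-O(\sqrt\zeta\,t).
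$$
Adding the four parts gives
$$
w_i\cdot F_i\ge\kappa^3t^3\Big(\frac{\eta^2}{48KL}-O(\sqrt\zeta)\Big).
$$
Since $\zeta$ was chosen after $\eta$, the output weight $a_i$ is controlled with positive sign.

We now count the times at which these conclusions apply. Along an edge after time $\Lambda$, Section A.5 gives, up to a rotation,
$$
\bar z(t)=\big(r_j-(t-\tau_j),\ t-\tau_j\big)+O(\sqrt\kappa\,r_j).
$$
So the clock spends a fraction at most $1/K+O(\sqrt\kappa)$ of the edge in the sector of any given type. The times that are not clear or lie in an axis sector make up a fraction $O(\zeta)$. The unfinished edges at the two ends of $[\Lambda,t]$ last $O(\kappa t)$.

At uncontrolled times, speeds are at most $L$. Together with (15) and $K\ge8(L+1)$, this gives
$$
b_i,\ \varsigma_ly_{il}=t\,\big(1+O(\zeta)\big),\qquad a_i\ge t\Big(1-\frac{L+1}K-O(\zeta)\Big)\ge\frac{3t}4 .
$$
So (H0) and (H1) are strict, and by continuity (H0)–(H3) hold for all time.

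Finally, let $s_0$ be any state on the rotation loop. For $t\ge1$, every good neuron has $a_i\ge3t/4$ and $w_i\cdot x_{s_0}\ge t/2$. By (12),
$$
V_{\theta(t)}(s_0)\ge\tfrac38(1-\delta^2)\,t^2-O(\delta^2t^2)\ge t^2/4 .
$$
Undoing the change of units multiplies $t$ by $\omega$ and $V$ by $\omega^2$. This is (6) for $t_k\ge\omega$. ∎

## B Proof of Proposition 1

**Part 1.** Here $g(\theta)=-H(\theta-\theta^*)$, where $H=\Phi^\top A\Phi$ has positive definite symmetric part. Constants in this proof may depend on $H$, $\varepsilon$ and the $\beta_i$.

By Lemma 1, $\|g_{k-j}-g_k\|=O(j\alpha)$. The weights in (2) sum to one and decay geometrically. So the numerator in (2) is $g_k+O(\alpha)$, and the square root is $|g_k|+O(\alpha)$. Hence $U_k=\psi(g_k)+O(\alpha)$, where $\psi(x)=x/(|x|+\varepsilon)$ acts coordinatewise.

We use the Lyapunov function of dual space preconditioning (Maddison et al., 2021),
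$$
\Psi(g)=\sum_p\int_0^{g_p}\psi(x)\,dx .
$$
It is coercive and comparable to $\|g\|^2$ near zero, and its gradient is bounded and Lipschitz. Since $g_{k+1}=g_k-\alpha_kHU_k$,
$$
\Psi(g_{k+1})\le\Psi(g_k)-\alpha_k\,\psi(g_k)^\top H\,\psi(g_k)+C\alpha\alpha_k .
$$
For small $\alpha$, $\Psi$ therefore decreases by at least $\alpha\alpha_k$ unless $\|g_k\|=O(\sqrt\alpha)$. It never increases by more than $C\alpha^2$. Because $\sum_k\alpha_k=\infty$, we have $\Psi(g_k)=O(\alpha)$ for all large $k$, which gives the claim.

**Part 2.** For absolutely continuous $p$, we have $\frac d{dt}\sigma(p)=\mathbf 1[p>0]\,\dot p$ almost everywhere, so the chain rule holds along solutions. If $A$ is symmetric, then
$$
\frac d{dt}\,\frac12\|V-V^*\|_A^2=-g\cdot\dot\theta\le0 .
$$

**Part 3.** We adapt the argument of Brandfonbrener and Bruna (2020). Suppose (5) fails. Then for all large $t$, $\|V\|_\mu$ exceeds $\|R\|_\mu/(1-\gamma)$ by a fixed margin. By (7), $a\cdot g_a\le-c_1\|V\|_\mu^2$ for some $c_1>0$.

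The hidden weights have bounded speed, so $\|g_a\|_2+\varepsilon\le Ct\,\|V\|_\mu$ for large $t$. It follows that $\frac d{dt}\|a\|_2^2\le-c_2/t$ for some $c_2>0$. This is impossible, since $\int^\infty dt/t=\infty$. ∎

## C Extensions

**Multi-step returns.** With $q$-step returns, the Bellman residual in $\hat F_i$ becomes $\sum_{j<q}(\gamma P)^jR+(\gamma P)^qV-V$. On a loop, $P_0^qV-V$ is a sum of $q$ consecutive one-step differences. At a rewarded state, $\sum_{j<q}P_0^jR=q$.

For fixed $q$, the discretization estimate in Lemma 2 therefore applies to $\hat F_i/q$, with error at most a constant times $(1+T^2)/n$. In the sampling step, use the frequencies of paths of length $q$. The rest of the proof is unchanged.

**Biases.** Divide all features and rewards by a small number $\iota>0$, chosen after $n$. Up to a common positive factor, the gradients of $a_i$ and $w_i$ equal those in the original MRP with every bias multiplied by $\iota$.

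The biases start at zero and have speed at most $L$. So they shift each preactivation and the output by at most $\iota LT$. This does not change which rewarded states are active. By the slow variation estimate in Lemma 2, it changes the gradients of good neurons by $O(\delta\Gamma)$ once $\iota$ is small. Lemma 2 therefore still holds with the same ideal forces, and the rest of the proof applies.

**Representability.** The $n$ states on each loop may be shifted by an arbitrary phase. No loop lies in a line, and each loop has a point that is its only point on some line through the origin. So for any two states, having parallel features is a proper analytic condition on the phases. Almost every choice of phases gives pairwise non-parallel features.

Now suppose that $\sum_s\lambda_s\sigma(w\cdot x_s)=0$ for all $w$. The kinks of the terms lie on distinct hyperplanes, so every $\lambda_s$ vanishes. The vectors $(\sigma(w\cdot x_s))_s$ therefore span all functions on the states. A network with as many neurons as states can represent any of them.
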